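# Averaging and Gluing Stochastic Roadmaps: Escape over a Single Barrier at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation estimates the time a ligand needs to escape from a binding site by solving a linear system on a graph of randomly sampled conformations. The result is random, and it has been reported as an average over independent roadmaps. This paper asks whether averaging helps. We take $M$ roadmaps of $N$ uniform samples on a $d$-dimensional torus, with a fixed connection radius equal to the Monte Carlo (MC) step, and let the inverse temperature $\beta$ grow.

Suppose that $d\ge2$, that the energy is smooth with one nondegenerate rate-limiting pass, and that $N\to\infty$ subexponentially in $\beta$. Then one roadmap becomes accurate at size $\beta^{(d+1)/2}$. Below this size, averaging increases the error. For $1\ll\log M\ll N$, and up to a saturation point, the average behaves like one roadmap with $N/\log M$ nodes. We determine its logarithmic error, including the leading constant. Gluing the same roadmaps at the bound conformation costs one more linear system per roadmap, and the result behaves like one roadmap with $N\sqrt M$ nodes.

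We also treat continuous energies with a single rate-limiting barrier, keeping $N$ large but fixed and letting first $M$ and then $\beta$ tend to infinity. Gluing then recovers the MC escape time with relative error $O(\sqrt{\log N/N})$, while the average is exponentially too large.

**Key words:** stochastic roadmap, Monte Carlo simulation, escape time, ligand-protein binding, metastability.

## 1 Introduction

A ligand stays in a binding site until a rare thermal fluctuation carries it over an energy barrier. The length of this stay is hard to obtain from MC simulation, which spends nearly all of its steps waiting. Apaydin et al. [ABG+03] introduced Stochastic Roadmap Simulation (SRS) to avoid the wait. They sample conformations at random, connect nearby samples into a roadmap, and compute the expected escape time of a Metropolis walk on the roadmap from one linear system. They prove that the stationary distribution of a large roadmap approaches the Boltzmann distribution. For escape times, they build 20 roadmaps of 10,000 nodes each and report the average.

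There are two reasons to question this last step:

- The escape time is a nonlinear function of the sample, so the errors of different roadmaps need not cancel.
- A roadmap that misses the lowest way over the barrier reports a time that is too long by an exponential factor. The worst roadmaps therefore dominate an arithmetic mean.

In this paper, we ask what such an average measures and how independent roadmaps should be combined. We work at low temperature with a fixed step, so that neighboring nodes may differ in energy by many times $k_BT$.

Our alternative to averaging is to *glue* the roadmaps at the bound conformation. The walk chooses a roadmap afresh whenever it returns there, and so it tends to leave through a roadmap that has sampled the barrier well. For a nondegenerate pass, each method has an effective size $n$. When $n\ll\beta^{(d+1)/2}$, the logarithm of the escape time is overestimated by an amount of order $\beta n^{-2/(d+1)}$.

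| Estimate | Effective size $n$ |
|---|---|
| One roadmap | $N$ |
| Average of $M$ roadmaps ($1\ll\log M\ll N$, before saturation) | $N/\log M$ |
| $M$ glued roadmaps | $N\sqrt M$ |

Given enough glued roadmaps, the size required of each does not grow as the temperature falls.

The closest convergence results that we know concern one growing sample of a fixed problem. They cover graph operators with a fixed kernel [LBB08] and committors computed from diffusion maps [SEC23]. Errors in the kinetic observables of Markov state models are analyzed in [AWZ26]. Escape from deep basins without random sampling is treated in [BEGK02, BHM15, RK26], and we use the potential-theoretic method of [BEGK02].

Three further ideas have precedents. Our glued estimate is a ratio formula of the kind used in regenerative simulation [GSH+92]. Weights that remove the bias of averaged matrix inverses appear in determinantal averaging [DM19], for sums of independent rank-one matrices. The saturation of an average of random exponentials is the mechanism of the random energy model [Der81, BBM05]. Our contribution is to determine the tails of a roadmap's escape time and to show that gluing removes its bias even when the individual roadmaps are exponentially wrong.

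Section 2 sets up the model. Section 3 defines gluing and compares it with MC simulation. Section 4 gives the errors for finitely many roadmaps, and Section 5 discusses open questions. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Molecular model and Monte Carlo simulation

The conformation space is the flat torus $\mathcal C=\mathbb R^d/\mathbb Z^d$, as for a molecule described by torsional angles. We write $|x-y|$ for distance and $|D|$ for volume. The energy $E$ is continuous. The *funnel* $A$ is an open set whose complement $A^c$ has nonempty interior. The *bound conformation* $v\in A$ is the unique minimum of $E$ on $\bar A$, and we normalize $E(v)=0$. Other local minima are allowed. Put $\beta=1/k_BT$ and $\varepsilon(x)=e^{-\beta E(x)}$.

Fix a step $r<1/2$, and let $b$ be the volume of the closed ball $B(x,r)$. From $x$, MC simulation proposes a uniform point $y\in B(x,r)$ and accepts it with probability $\min\{1,\varepsilon(y)/\varepsilon(x)\}$. The escape time $t_{\rm MC}$ is the expected number of steps needed to reach $A^c$ from $v$.

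### 2.2 Roadmaps and their average

A roadmap has nodes $v,X_1,\dots,X_N$, where the samples $X_i$ are independent and uniform. Two nodes are neighbors if they are within distance $r$. This choice makes a roadmap step comparable to an MC step. As in [ABG+03], the transition probability between neighbors is

$$P_{ij}=\frac{c_{ij}}{\varepsilon_i},\qquad c_{ij}=\min\Big\{\frac{\varepsilon_i}{\deg i},\frac{\varepsilon_j}{\deg j}\Big\},$$

and the remaining probability goes to a self-transition.

A roadmap is *retained* if it is connected and has a node in $A^c$. We write $t$ for its expected escape time from $v$. We generate $M$ independent roadmaps, and $t_{\rm avg}$ is the arithmetic mean of $t$ over the retained ones.

### 2.3 The rate-limiting barrier

Let $W$ be an open set with $B(v,r)\subset W\subset A$, and let $O=\mathcal C\setminus\bar W$. We require that $\partial W=\partial O$ and that this boundary have volume zero.

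A *crossing* is a pair $(x,y)\in\bar W\times\bar O$ with $|x-y|\le r$. Its inner endpoint is $x$, its outer endpoint is $y$, and its height is $\max\{E(x),E(y)\}$. Let $H>0$ be the least height, and let $\Gamma_u$ be the set of crossings of height at most $H+u$. Let $D_u$ be the set of their endpoints. If $W=A$, we include only outer endpoints in $D_u$.

A *descent* from $z_0$ is a sequence $z_0,\dots,z_k$ with $k\ge1$ such that $|z_j-z_{j-1}|<r$ and $E(z_j)<H$ for all $j\ge1$.

**Assumption 1 (single barrier).** *The set $W$ can be chosen so that:*

1. *$|D_0|=0$;*
2. *every inner endpoint of $\Gamma_0$ has a descent to $v$;*
3. *if $W\ne A$, every outer endpoint of $\Gamma_0$ has a descent to the interior of $A^c$.*

Thus the highest obstacle on the way out has to be passed only once. It may offer several parallel routes, and there may be lower barriers on either side. Define

$$f(x,y)=\min\{\varepsilon(x),\varepsilon(y)\}\,\mathbf 1\{x\in W,\ y\in O,\ |x-y|\le r\},\qquad S=\iint f,\qquad Z=\int_A\varepsilon .$$

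The formula of transition state theory takes the following form here.

**Lemma 1.** *Under Assumption 1, as $\beta\to\infty$,*
$$t_{\rm MC}=(1+o(1))\,bZ/S=e^{\beta H+o(\beta)}.$$

*Proof:* Appendix A.

## 3 Glued roadmaps

### 3.1 Construction

On a retained roadmap, let $h_i$ be the probability of reaching $v$ before $A^c$ from node $i$. First-step analysis gives $h$ from one linear system. Put

$$w=\sum_jP_{vj}(1-h_j),\qquad m=wt-1 .$$

Each step taken from $v$, including a self-transition, starts an excursion that ends at $v$ or in $A^c$. The excursion escapes with probability $w$, and $m$ is its expected number of steps after the first. We set $t=w=m=0$ for a discarded roadmap. Indexing the roadmaps by $k$, define

$$t_{\rm glue}=\frac{\sum_k m_k}{\sum_k w_k}.\tag{1}$$

Consider a walk that chooses a retained roadmap uniformly at the start of each excursion. By Wald's identity, (1) is the expected number of steps that it takes from nodes other than $v$ before escaping. We omit the steps from $v$ because this node was inserted rather than sampled, and a small roadmap gives it too much weight.

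### 3.2 Relationship with Monte Carlo simulation

As $M\to\infty$ with $N$ and $\beta$ fixed, the law of large numbers gives the limits

$$t^\infty_{\rm avg}=\mathbb E[t\mid\text{retained}],\qquad t^\infty_{\rm glue}=\mathbb Em/\mathbb Ew .$$

**Theorem 1.** *Under Assumption 1, there are constants $\eta,C,N_0>0$ such that, for every fixed $N\ge N_0$,*

$$\liminf_{\beta\to\infty}\frac1\beta\log\frac{t^\infty_{\rm avg}}{t_{\rm MC}}\ge\eta,
\qquad
\limsup_{\beta\to\infty}\Big|\frac{t^\infty_{\rm glue}}{t_{\rm MC}}-1\Big|\le C\sqrt{\frac{\log N}{N}} .$$

*Proof:* Appendix B.

Averaging therefore overestimates the activation energy by an amount that stays bounded away from zero however large $N$ is. Gluing the same roadmaps recovers the activation energy exactly and the prefactor approximately. The reason is that $m$ is close to a sum over nodes and $w$ is close to a sum over crossing edges. Both sums have the right expectations even when most samples miss the regions that matter.

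## 4 Combining finitely many roadmaps

### 4.1 The shape of the pass

Rates of convergence depend on the geometry of the lowest crossing.

**Assumption 2 (nondegenerate pass).** *We have $d\ge2$ and $E\in C^2$. The set $\Gamma_0$ consists of one pair $(x^*,y^*)\in W\times O$, with $|x^*-y^*|=r$. In orthonormal coordinates $\mathbb R\times\mathbb R^{d-1}$ whose first axis points from $x^*$ to $y^*$,*

$$E(x^*+(s,\xi))=H+\alpha\,(s+Q_1(\xi))+o(|s|+|\xi|^2),$$
$$E(y^*+(-s',\xi'))=H+\alpha'(s'+Q_2(\xi'))+o(|s'|+|\xi'|^2).$$

*Here $\alpha,\alpha'>0$, the $Q_i$ are quadratic forms, and*
$$Q(\xi,\xi')=Q_1(\xi)+Q_2(\xi')+\frac{|\xi-\xi'|^2}{2r}$$
*is positive definite.*

Put $p=(d+1)/2$ and $\ell=1/\alpha+1/\alpha'$. After rescaling, the low crossings form the set

$$\Lambda=\{((a,\xi),(a',\xi')):\ a,a'\ge0,\ \ a+a'+Q(\xi,\xi')\le\ell\}.$$

A *cover* of $\Lambda$ is a pair of Borel sets $F,F'\subset\mathbb R^d$ such that every $(z,z')\in\Lambda$ has $z\in F$ or $z'\in F'$. Let $\kappa$ be the infimum of $|F|+|F'|$ over all covers. It measures how much volume a sample must miss to block the pass. Since $\Lambda$ is bounded and contains a product of two balls, $0<\kappa<\infty$.

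For example, let $E(s,\xi)=e(s)+V(\xi)$ be smooth. Suppose that $e$ is a double well on the circle with barriers of unequal height, the lower one having a parabolic top with $e''=-\lambda$. Suppose that $V$ has a unique minimum, with positive definite Hessian $\Sigma$. Take $W$ to be the slab between the barrier tops that contains $v$, and $A^c$ to be a small ball at the bottom of the other well. Both assumptions hold for small $r$, and Appendix C gives

$$\kappa=\frac{2^{(d+5)/2}\,\omega_{d-1}}{(d+1)\,\lambda r\sqrt{\det\Sigma}},\tag{2}$$

where $\omega_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$.

In the next two theorems, $\beta\to\infty$ and $N\to\infty$ with $\log N=o(\beta)$. The number $M\ge1$ may vary with them. We write $X\asymp_P a$ if $X$ is positive with probability tending to one and both $X/a$ and $a/X$ are bounded in probability.

### 4.2 Gluing

**Theorem 2.** *Under Assumptions 1 and 2, and in the limit just described, put $n=N\sqrt M$.*

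*(a) If $n/\beta^p\to\infty$, then $t_{\rm glue}/t_{\rm MC}\to1$ in probability.*

*(b) If $n/\beta^p\to0$, then $\log(t_{\rm glue}/t_{\rm MC})\asymp_P\beta n^{-1/p}$.*

*Proof:* Appendix C.

The threshold depends only on the total number of edges, which is of order $MN^2$. Joining all $MN$ samples into one roadmap would give a larger effective size, but it would need about $M$ times as many edges.

### 4.3 Averaging

Put $L=\beta(\kappa N)^{-1/p}$ and $k_*=(L/p)^{p/(p-1)}$.

**Theorem 3.** *Under Assumptions 1 and 2, and in the same limit, the following hold.*

*(a) If $N/\beta^p\to\infty$, then $t_{\rm avg}/t_{\rm MC}\to1$ in probability, for any $M$.*

*(b) If $N/\beta^p\to0$, then a single roadmap has $\log(t/t_{\rm MC})\asymp_P L$.*

*(c) If $N/\beta^p\to0$, $M\to\infty$ and $\min\{\beta,\log M\}=o(N)$, then, in probability,*

$$\log\frac{t_{\rm avg}}{t_{\rm MC}}=(1+o(1))\big(Lk_0^{1/p}-k_0\big),\qquad k_0=\min\{\log M,\ k_*\}.$$

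*Proof:* Appendix D.

The expression in (c) increases with $M$ until $\log M=k_*$, and then stays at $(p-1)k_*$. Before this saturation point, it lies between $1-1/p$ and $1$ times $\beta(\kappa N/\log M)^{-1/p}$. This is the order of the error of one roadmap with $N/\log M$ nodes.

So averaging is unnecessary above the threshold and harmful below it. The median avoids the deterioration but gains nothing in order. Its probability of falling outside an interval is at most twice that of one retained roadmap, so it also satisfies (b).

The sampled Boltzmann weight of the funnel is already accurate when $N\gg\beta^{d/2}$, by (8) and (9) below. For $\beta^{d/2}\ll N\ll\beta^{(d+1)/2}$, a roadmap thus has the right equilibrium weight and the wrong escape time.

## 5 Conclusion and future work

For escape over a single barrier at low temperature, the way coarse roadmaps are combined decides whether more of them help. Their average is dominated by the samples that miss the pass. Gluing uses the samples that find it, and requires only the additional number $w$ from each roadmap.

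Our results are asymptotic, with constants that depend on the landscape and the dimension. They do not quantify the errors in the tables of [ABG+03], and testing (1) on those complexes is a natural next step. The proofs also leave open equally high barriers in series, a connection radius that shrinks with $N$, and roadmaps with a fixed number of neighbors per node.

## A Proof of Lemma 1

Throughout the appendices, $c$ and $C$ denote positive constants independent of $\beta$, $N$ and $M$.

**Preparation.** Each $\Gamma_u$ with $u>0$ has positive volume. To see this, take $(x,y)\in\Gamma_0$. If an endpoint lies on $\partial W$, every neighborhood of it meets both $W$ and $O$. Otherwise, move $x$ slightly towards $y$. In both cases we find an open set of pairs in $\Gamma_u$.

It follows that $S=e^{-\beta H+o(\beta)}$. With $S_u=\iint_{\Gamma_u}f$, we also have $S_u/S\to1$ for each fixed $u>0$. Fix $u(\beta)\to0$ slowly enough that $S_{u(\beta)}/S\to1$. The compact sets $D_u$ decrease to $D_0$, so $|D_{u(\beta)}|\to0$.

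Each descent can be thickened into a chain of small balls around $z_1,\dots,z_k$ on which $E<H$. We choose the balls so that any two points in consecutive balls are within distance $r$. Likewise, every point near $z_0$ is within $r$ of the whole first ball.

By compactness, there is $\eta>0$ such that finitely many chains serve all inner endpoints of $\Gamma_\eta$ and, if $W\neq A$, all outer endpoints. After shrinking the balls, the outer chains end inside $A^c$. The inner chains all end in one ball $K$ centered at $v$, of radius at most $r/2$, on which $E\le H/2$.

Let $\mathcal K$ consist of these balls, one ball inside $A^c$, and finitely many open balls of radius $r/4$ covering $\mathcal C$. Let $4\theta$ be their least volume, and decrease $\eta$ so that $|D_\eta|\le\theta$. Write $Z_D=\int_D\varepsilon$. Then $Z_K=e^{-o(\beta)}$ and $Z-Z_K\le e^{-c\beta}$.

The following inequality serves both MC simulation and roadmaps. For a measure $\mu$, put

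$$\mathcal E_\mu(\phi)=\frac12\iint_{|x-y|\le r}\min\{\varepsilon(x),\varepsilon(y)\}(\phi(x)-\phi(y))^2\,d\mu\,d\mu,
\qquad S^\mu_u=\iint_{\Gamma_u}f\,d\mu\,d\mu .$$

**Lemma 2.** *Let $\mu$ have total mass at most $2$ and give mass at least $\theta$ to each ball of $\mathcal K$. Let $\nu\le J\mu$ be a probability measure on $K$. If $0<u\le\eta$ and $\phi$ is a bounded measurable function vanishing on $A^c$, then*

$$S^\mu_u\Big(\int\phi\,d\nu\Big)^2\le\Big(1+C\sqrt{\mu(D_u)}+C\sqrt J\,e^{-\beta H/4}\Big)^2\mathcal E_\mu(\phi).$$

*Proof:* Assume $S_u^\mu>0$. Put $\sigma=\mu(D_u)$ and $I=\mathcal E_\mu(\phi)/S_u^\mu$. Let $\pi$ be the probability measure with density $f\mathbf 1_{\Gamma_u}/S^\mu_u$ with respect to $\mu\otimes\mu$. Write $\phi_D$ for the $\mu$-average of $\phi$ over $D$. We bound four kinds of increments.

First, since $W$ and $O$ are disjoint,
$$\int(\phi(x)-\phi(y))^2\,d\pi\le I .$$

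Second, the inner marginal of $\pi$ has $\mu$-density at most $\sigma\min\{\varepsilon(x),e^{-\beta H}\}/S_u^\mu$. On the first ball $K(x)$ of the chain serving $x$, we have $\varepsilon\ge e^{-\beta H}$. Jensen's inequality gives
$$\int(\phi(x)-\phi_{K(x)})^2\,d\pi\le 2\sigma I/\theta .$$
If $W\ne A$, the same bound holds at the outer endpoint. If $W=A$, then $\phi(y)=0$ already.

Third, $S_u^\mu\le2\sigma e^{-\beta H}$. For consecutive balls $K',K''$ of a chain, it follows that
$$(\phi_{K'}-\phi_{K''})^2\le2\theta^{-2}e^{\beta H}\mathcal E_\mu(\phi)\le C\sigma I .$$

Fourth, $K$ has diameter at most $r$ and $\varepsilon\ge e^{-\beta H/2}$ on it, so
$$\Big(\int\phi\,d\nu-\phi_K\Big)^2\le 2J\theta^{-1}e^{\beta H/2}\mathcal E_\mu(\phi)\le CJe^{-\beta H/2}I .$$

Now telescope from $\int\phi\,d\nu$ along the inner chain, across $(x,y)$, and along the outer chain to the value zero. Integrating against $\pi$ and applying Cauchy–Schwarz to each increment proves the claim. ∎

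**Proof of Lemma 1.** Let $P$ be the MC kernel and $B=B(v,r)$. Write $\mathcal E$ for the form above with $\mu$ equal to volume. Reversibility gives $\mathcal E(\phi,\psi)=b\int\varepsilon\,\phi\,(\psi-P\psi)$.

Let $\tau(x)$ be the expected escape time from $x$, and let $g(x)$ be the expected number of visits to $B$ before escape. For fixed $\beta$, the chain reaches $A^c$ in a bounded number of steps with probability bounded below. So both functions are bounded. They vanish on $A^c$, and on $A$ they satisfy $\tau-P\tau=1$ and $g-Pg=\mathbf 1_B$. The equation for $\tau$ at $v$ and the symmetry of $\mathcal E(\tau,g)$ give

$$Z_B\,t_{\rm MC}=b+\int_B\varepsilon\tau=b+\int_A\varepsilon g .\tag{3}$$

Put $\gamma=Z_K^{-1}\int_K\varepsilon g\ge1$ and $G=\sup g$. By the strong Markov property, $G=\sup_B g$. Choose $x\in B$ with $g(x)\ge G-1$. Then $P(G-g)(x)\le2$. Since $P(x,dy)\ge b^{-1}\varepsilon(y)\,dy$ on $K\cap B(x,r)$,

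$$G\,Z_{K\cap B(x,r)}\le2b+Z_K\gamma .$$

For every small $s$, the set $B(v,s)\cap B(x,r)$ contains a ball of radius $s/2$. Hence $Z_{K\cap B(x,r)}\ge e^{-o(\beta)}$ uniformly in $x\in B$, and $G\le e^{o(\beta)}\gamma$. Therefore $\int_{A\setminus K}\varepsilon g=o(Z\gamma)$, which gives

$$\int_A\varepsilon g\sim Z\gamma,\qquad \mathcal E(g)=b\int_B\varepsilon g\sim bZ\gamma .$$

Apply Lemma 2 with $u=u(\beta)$, $d\nu=Z_K^{-1}\varepsilon\mathbf 1_K\,dx$ and $J=1/Z_K$. It gives $S\gamma^2\le(1+o(1))\mathcal E(g)$. In the other direction, Cauchy–Schwarz gives

$$(bZ_B)^2=\mathcal E(\mathbf 1_W,g)^2\le S\,\mathcal E(g).$$

Together these show $\gamma\sim bZ/S=e^{\beta H+o(\beta)}$. As $b/Z_B=e^{o(\beta)}$, equation (3) completes the proof. ∎

## B Proof of Theorem 1

Call a roadmap *spread* if every ball of $\mathcal K$ contains at least $\theta N$ samples. Nodes in equal or intersecting covering balls are neighbors. So a spread roadmap is retained, and all its degrees are at least $\theta N-1$. By Chernoff's bound, a roadmap fails to be spread with probability at most $Ce^{-cN}$. This remains true conditionally on a given set of volume at most $\theta$ containing no sample.

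Put $\delta_N=C_1\sqrt{\log N/N}$. Call a spread roadmap *regular* if all its degrees lie in $(1\pm\delta_N)bN$. For large $C_1$ and $N\ge N_0$, Chernoff's bound and a union bound show that regularity fails with probability at most $N^{-2}$. This also holds conditionally on the positions of any two specified samples.

Define

$$\hat Z=\sum_{X_i\in A}\varepsilon(X_i),\qquad \hat S=\sum_{i\ne j}f(X_i,X_j),\qquad \rho=N^{3/2}e^{-\beta H/4}.$$

Let $\hat Z_K$ and $\hat S_u$ be the same sums restricted to $K$ and $\Gamma_u$. We have $\mathbb E\hat Z=NZ$ and $\mathbb E\hat S=N(N-1)S$. In all our limits, $\rho\to0$.

**Lemma 3.** *Let $\mu$ give mass $1/N$ to each node. Every retained roadmap satisfies*

$$(1-\rho)\hat Z_K\le m\le\hat Z,\qquad w\le\frac{\hat S}{\min_i\deg i},\qquad t\le2N^3e^{\beta\max E}.\tag{4}$$

*For $0<u\le\eta$, every spread roadmap satisfies*

$$w\ge\frac{\hat S_u}{\max_i\deg i}\Big(1+C\sqrt{\mu(D_u)}+C\rho\Big)^{-2}.\tag{5}$$

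*Proof:* By the Dirichlet principle, $w$ is the minimum of $\sum_{\{i,j\}}c_{ij}(\phi_i-\phi_j)^2$ over functions equal to $1$ at $v$ and to $0$ on $A^c$. The minimizer is $h$. Taking $\phi=\mathbf 1_W$ gives the upper bound on $w$, because no crossing edge contains $v$. In particular, $w\le N^2e^{-\beta H}$.

The escape times $t_i$ satisfy $\sum_jc_{ij}(t_i-t_j)=\varepsilon_i$ for nodes in $A$. Multiplying by $h_i$ and summing by parts gives $wt=\sum_i\varepsilon_ih_i$. Thus $m=\sum_{i\ne v}\varepsilon_ih_i\le\hat Z$.

A sample $i$ in $K$ has $c_{vi}\ge e^{-\beta H/2}/N$ and $c_{vi}(1-h_i)^2\le w$. Hence $h_i\ge1-\rho$, which gives the lower bound on $m$.

A simple path from $v$ to $A^c$ has at most $N$ edges, each with $c_{ij}\ge e^{-\beta\max E}/N$. So $w\ge N^{-2}e^{-\beta\max E}$. Since $m\le N$, the bound on $t$ follows.

Finally, $w\ge N^2\mathcal E_\mu(h)/\max_i\deg i$. Lemma 2, with $\nu$ the point mass at $v$ and $J=N$, gives (5). ∎

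**The glued limit.** Take $u=u(\beta)$. On a regular roadmap, (4) and (5) give

$$|bNw-\hat S|\le(\hat S-\hat S_u)+C\big(\delta_N+\rho+\sqrt{\mu(D_u)}\big)\hat S .$$

On any other roadmap, $|bNw-\hat S|\le(N+1)\hat S$.

Take expectations term by term in $\hat S$, conditioning on the two samples in each term. The conditional probability of irregularity is at most $N^{-2}$. The conditional mean of $\sqrt{\mu(D_u)}$ is at most $\sqrt{3/N+|D_u|}$. Treating $m$ in the same way, we obtain

$$\frac{\mathbb E|bNw-\hat S|}{N^2S}+\frac{\mathbb E|m-\hat Z|}{NZ}\le C(\delta_N+\rho)+o(1),\tag{6}$$

where the last term depends only on $\beta$. Hence

$$\frac{\mathbb Em}{\mathbb Ew}=\big(1+O(\delta_N+\rho)+o(1)\big)\frac{bZ}{S}.$$

Lemma 1 now proves the second assertion.

**The averaged limit.** For fixed $N\ge N_0$, consider the event that the roadmap is spread and has no sample in $D_\eta$. Its probability is positive and independent of $\beta$. On this event every crossing edge is higher than $H+\eta$, so

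$$t\ge1/w\ge1/\hat S\ge N^{-2}e^{\beta(H+\eta)} .$$

With Lemma 1, this proves the first assertion. ∎

## C Proof of Theorem 2

Let $H+\Delta$ be the least height of a crossing formed by two samples, with $\Delta=\infty$ if there is none.

**Lemma 4.** *Under Assumptions 1 and 2, both projections of $\Gamma_u$ have volume at most $Cu^p$ for all $u>0$. For small $u$, the set $\Gamma_u$ contains a product of two sets of volume at least $cu^p$. For every $\delta\in(0,1)$, there are $u_\delta\in(0,\eta]$ and $C_\delta$ such that, for $0<u\le u_\delta$:*

*(a) some set of endpoints, of volume at most $(1+\delta)\kappa u^p$, meets every pair in $\Gamma_u$;*

*(b) $\Pr(\Delta>u)\le C_\delta\exp(-(1-\delta)\kappa Nu^p)$.*

*Proof:* By compactness, $\Gamma_u$ shrinks to $(x^*,y^*)$. Put $q=|s|+|s'|+|\xi|^2+|\xi'|^2$. Up to errors $o(q)$, the inequalities defining $\Gamma_u$ are

$$s+Q_1(\xi)\le \frac u\alpha,\qquad s'+Q_2(\xi')\le \frac u{\alpha'},\qquad \frac{|\xi-\xi'|^2}{2r}-s-s'\le0 .\tag{7}$$

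Their sum gives $|\xi|^2+|\xi'|^2\le Cu+o(q)$. The individual inequalities then give the same bound for $|s|+|s'|$. Thus $q\le Cu$ on $\Gamma_u$.

Divide $s,s'$ by $u$ and $\xi,\xi'$ by $\sqrt u$. This divides volume on each side by $u^p$. Let $\Lambda^\tau$ be the set defined by (7) with $u=1$ and with $\tau$ added to each right-hand side. For fixed $\tau>0$ and small $u$, the rescaled $\Gamma_u$ lies between $\Lambda^{-\tau}$ and $\Lambda^\tau$.

The substitution $a=1/\alpha+\tau-s-Q_1(\xi)$, and its analogue for $a'$, preserve volume. They turn $\Lambda^\tau$ into $\Lambda$ with $\ell+3\tau$ in place of $\ell$. By scaling, the infimal cover volume of $\Lambda^\tau$ is $\kappa(1+3\tau/\ell)^p$. This proves (a) and the volume bounds for small $u$. The upper bound extends to all $u$ by increasing $C$.

For (b), partition the rescaled spaces into cubes so small that every product of two cubes meeting $\Lambda^{-2\tau}$ lies in $\Lambda^{-\tau}$. The number of cubes involved depends only on $\tau$. If $\Delta>u$, the cubes without samples form a cover of $\Lambda^{-2\tau}$. Any particular such cover is empty with probability at most $\exp(-\kappa(1-6\tau/\ell)^pNu^p)$. Take $\tau$ small and sum over the finitely many covers. ∎

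**Derivation of (2).** Suppose that $Q_1=Q_2$. Two copies of $\{0\le a\le\ell/2-Q_1(\xi)\}$ cover $\Lambda$. Conversely, every cover must meet each pair in the volume-preserving matching

$$(a,\xi)\leftrightarrow(\ell-2Q_1(\xi)-a,\ \xi),\qquad 0\le a\le\ell-2Q_1(\xi).$$

Hence $\kappa=\int(\ell-2Q_1(\xi))_+\,d\xi$. In the example, $\alpha=\alpha'=\lambda r/2$ and $Q_1(\xi)=\xi^{\mathsf T}\Sigma\xi/(2\alpha)$, which gives (2).

**Moment estimates.** For $0<\delta<1$ and $u>0$, we have

$$S\asymp\beta^{-2p}e^{-\beta H},\qquad S-S_u\le C_\delta Se^{-(1-\delta)\beta u},\qquad Z\ge c\beta^{-d/2}.\tag{8}$$

The first estimate follows from Lemma 4 and the identity $S=\beta e^{-\beta H}\int_0^\infty e^{-\beta u}|\Gamma_u|\,du$. For the second, extract the factor $e^{-(1-\delta)\beta(H+u)}$ and apply the first at inverse temperature $\delta\beta$. The third follows from $E(x)\le C|x-v|^2$.

Similarly, the projection bound shows that the integral of $f$ in either variable is at most $C\beta^{-p}e^{-\beta H}\le C\beta^pS$. Also $f\le e^{-\beta H}\le C\beta^{2p}S$. Only terms that share a sample contribute to the variance of $\hat S$, so

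$$\frac{\operatorname{Var}\hat S}{(N^2S)^2}\le C\Big(\frac{\beta^{2p}}{N^2}+\frac{\beta^p}N\Big),\qquad
\frac{\operatorname{Var}\hat Z}{(NZ)^2}\le\frac1{NZ}.\tag{9}$$

**Part (a).** Summing over $M$ roadmaps divides these relative variances by $M$. Since $MN^2=n^2$ and $MN\ge n$, both then tend to zero. By (6) and Chebyshev's inequality, $\sum m_k\sim MNZ$ and $\sum w_k\sim MNS/b$ in probability. Lemma 1 finishes the proof.

**Part (b), upper bound.** Put $u=an^{-1/p}$ for a constant $a>0$, so that $u\to0$ and $\beta u\to\infty$. Let $U$ be the total number of roadmap edges that lie in $\Gamma_u$. By Lemma 4,

$$\mathbb EU\asymp a^{2p},\qquad \operatorname{Var}U\le\mathbb EU+CMN^3u^{3p}\le\mathbb EU+Ca^{3p}.$$

For large $a$, it follows that $\Pr(U=0)\le Ca^{-p}$. The expected number of these edges in irregular roadmaps is at most $N^{-2}\,\mathbb EU\to0$. So, with probability at least $1-Ca^{-p}-o(1)$, some regular roadmap has such an edge. Then (5) gives

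$$\sum w_k\ge cN^{-1}e^{-\beta(H+u)}.$$

By Markov's inequality, $\sum m_k/(MNZ)$ is bounded in probability. Lemma 1, (8) and $n\le\beta^p$ now give $\log(t_{\rm glue}/t_{\rm MC})\le2\beta u$ with probability at least $1-Ca^{-p}-o(1)$.

**Part (b), lower bound.** For small $a$, we have $\Pr(U>0)\le Ca^{2p}$. Consider the upper bound on $\sum w_k$ given by (4). The pairs outside $\Gamma_u$ contribute at most $CMN(S-S_u)$ to its expectation, including the contribution of irregular roadmaps. By (8) and Markov's inequality,

$$\sum w_k\le MNS\,e^{-\beta u/4}$$

with probability at least $1-Ca^{2p}-o(1)$.

It remains to show that $\sum m_k\ge MNZe^{-\beta u/8}$ with probability tending to one. We argue along subsequences. If $MNZ\to\infty$, this follows from (6) and (9).

If $MNZ$ is bounded, put $s=n^{-2/(2d+1)}$. Then $MNs^d\to\infty$ and $s^2=o(u)$. The total number of samples in $B(v,s)$ is asymptotic to its mean. The expected number of them in irregular roadmaps is at most $N^{-2}$ times that mean. So, with probability tending to one, some regular roadmap has such a sample. Then (4) gives $\sum m_k\ge\frac12e^{-C\beta s^2}=e^{-o(\beta u)}$, which suffices.

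Combining the two sums with Lemma 1 gives $\log(t_{\rm glue}/t_{\rm MC})\ge\beta u/8-C$ with probability at least $1-Ca^{2p}-o(1)$. ∎

## D Proof of Theorem 3

Put $R=t/t_{\rm MC}$. The fraction of retained roadmaps tends to one in probability, so it suffices to study $\bar R=M^{-1}\sum_kR_k$.

Let $Y=(1+\hat Z)/(1+NZ)$. The summands of $\hat Z$ are independent and lie in $[0,1]$, so $\mathbb Ee^{z\hat Z}\le e^{2zNZ}$ for $0\le z\le1$. Thus $\mathbb Ee^Y\le e^2$, and every moment of $Y$ is bounded. By Lemmas 1 and 3, a spread roadmap satisfies

$$R\le CY\Big(1+\frac1{NZ}\Big)\frac{N^2S}{\hat S_\eta}.\tag{10}$$

**Part (a).** Here $NZ\to\infty$, so $m\to\infty$ in probability. Theorem 2(a) with $M=1$ then gives $R\to1$ in probability. We show that $\mathbb ER^2$ is bounded.

For small $u$, consider the two sets whose product lies in $\Gamma_u$. Except with probability $2e^{-cNu^p}$, both contain at least half their expected number of samples. In that case $\hat S_\eta\ge cN^2u^{2p}e^{-\beta(H+u)}$. Take $u=j/\beta$. For a small constant $c_0$ and large $\beta$, we get

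$$\Pr\big(N^2S/\hat S_\eta>Ce^j\big)\le2e^{-cj^pN/\beta^p}\le 2e^{-j^p},\qquad 1\le j\le j_0=\lfloor c_0\beta\rfloor .$$

On the event that the roadmap is spread and this ratio is at most $Ce^{j_0}$, the ratio has bounded fourth moment, because $p>1$. By (10) and Cauchy–Schwarz, this event contributes a bounded amount to $\mathbb ER^2$.

The complementary event has probability at most $Ce^{-cN}$. By (4), it contributes at most $CN^6e^{C\beta-cN}\to0$. So $R$ is uniformly integrable, and $\mathbb E|\bar R-1|\le\mathbb E|R-1|\to0$.

**Part (b).** When $N\le\beta^p$, estimates (8) and (10) give

$$R\le CYe^{\beta\Delta}\qquad\text{for spread roadmaps with }\Delta\le\eta .\tag{11}$$

By Lemma 4(b), $N^{1/p}\Delta$ is bounded in probability. This proves the upper bound. The lower bound follows from Theorem 2(b) with $M=1$, since $t\ge m/w$.

**Part (c).** Put

$$u_0=\Big(\frac{k_0}{\kappa N}\Big)^{1/p},\qquad \Psi=\beta u_0-k_0=Lk_0^{1/p}-k_0 .$$

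Since $k_*/N\asymp(\beta/N)^{p/(p-1)}$, the hypotheses give $k_0\to\infty$ and $u_0\to0$. Since $k_0\le k_*$, we have $pk_0\le\beta u_0$. Hence $\Psi\asymp\beta u_0\to\infty$. Fix a small $\delta>0$.

*Lower bound.* Let $u=(1-2\delta)u_0$. The set in Lemma 4(a) has volume at most $(1-\delta)k_0/N$ and is eventually disjoint from $K$. For large $\beta$, it contains no sample with probability at least $e^{-(1-\delta/2)k_0}$.

Condition on this event. The samples remain independent, with density at most $2$, and no pair lies in $\Gamma_u$. With conditional probability at least $1/2$, the following all hold:

- The roadmap is spread.
- $\hat S\le C_\delta N^2Se^{-(1-\delta)\beta u}$, by (8) and Markov's inequality.
- $1+\hat Z_K\ge cNZ$. This is immediate if $NZ_K\le32$. Otherwise, Chebyshev's inequality bounds the probability of failure by $1/8$.

By (4) and Lemma 1, such a roadmap has $R\ge c_\delta e^{(1-3\delta)\beta u_0}$.

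The number of these roadmaps is binomial. Its mean is at least $\frac12Me^{-(1-\delta/2)k_0}$, which tends to infinity. With probability tending to one, there are at least $Me^{-k_0}$ of them. Hence $\log\bar R\ge(1-O(\delta))\Psi$.

*Upper bound.* Put

$$u_1=\min\Big\{u_\delta,\ (1+2\delta)\Big(\frac{\log M}{\kappa N}\Big)^{1/p}\Big\}.$$

Call a roadmap *ordinary* if it is spread and $\Delta\le u_1$. The other roadmaps are negligible, as we see along subsequences:

- If $\log M=o(N)$, Lemma 4(b) shows that each roadmap fails to be ordinary with probability $o(1/M)$. So all are ordinary with probability tending to one.
- If $\log M/N$ stays bounded away from zero, then so does $u_1$, and $\beta=o(N)$ by hypothesis. The failure probability is then exponentially small in $N$. By (4), these roadmaps contribute $o(1)$ to $\mathbb E\bar R$.

For ordinary roadmaps, use (11) and the inequality $Ye^{\beta\Delta}\le Y^{1+1/\delta}+e^{(1+\delta)\beta\Delta}$. Lemma 4(b) gives

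$$\begin{aligned}
\mathbb E[R;\ \text{ordinary}]
&\le C_\delta+C_\delta\,\beta\int_0^{u_1}e^{(1+\delta)\beta u-(1-\delta)\kappa Nu^p}\,du\\
&\le C_\delta+C_\delta L\exp\Big(\max_{0\le u\le u_1}\big\{(1+\delta)\beta u-(1-2\delta)\kappa Nu^p\big\}\Big).
\end{aligned}$$

The second line uses $\beta\int_0^\infty e^{-\delta\kappa Nu^p}\,du\le C_\delta L$.

The unconstrained maximizer is $(1+O(\delta))(k_*/(\kappa N))^{1/p}$. So the constrained maximizer is at most $(1+O(\delta))u_0$. Since $\beta u-\kappa Nu^p$ increases on $[0,u_0]$ and has slope at most $\beta$, the maximum is at most

$$\Psi+O(\delta)\,\beta u_0=(1+O(\delta))\Psi .$$

Also $L=O(\Psi)$. Markov's inequality now gives $\log\bar R\le(1+O(\delta))\Psi$ with probability tending to one. Letting $\delta\to0$ completes the proof. ∎
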